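# Continuum Limit of Persistent Nonnegative Matrix Factorization Across the Percolation Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent nonnegative matrix factorization (pNMF) fits a graph-regularized embedding at every zero-dimensional death scale of a point cloud and couples consecutive embeddings. We determine the large-sample limit of its global minimizers. The samples are drawn independently from a continuous positive density on a compact connected manifold of dimension $k\ge2$. The graph-decay exponent is below two, and the coupling and factor penalties are scaled to the order of the reconstruction error. In the limit, each sample carries a random absorption time, at which it joins a percolating cluster. Before that time it pays no graph penalty. Afterwards it follows a common field on a superlevel set of the density, regularized by the effective conductivity of continuum percolation. No hypothesis on critical behavior is needed. The limit gives a sharp dichotomy in the graph weight $\lambda_1$. If $\lambda_1n^{-1/2-2/k}\to0$, the whole sequence converges to factor-regularized NMF without a graph. If this ratio has a positive or infinite limit and a nondegeneracy condition holds, the trajectory of a sample is not asymptotically a function of that sample. We also identify the limit of the decoupled model at all but countably many relative scale indices. Under strong graph regularization, it embeds the absorbed samples through the centroids of Hartigan's density clusters.

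## 1. Introduction

Graph-regularized nonnegative matrix factorization (GNMF) adds a Laplacian penalty to NMF, so that neighboring samples receive similar coordinates [5]. The outcome depends on the radius used to build the graph. Topological NMF averages the graphs of a filtration into one regularizer [10]. Zhang and Li [16] instead keep the whole filtration. Their model, pNMF, learns one embedding at each merger of connected components and penalizes differences between consecutive embeddings. Each sample thereby acquires a trajectory across scales, which they propose as a feature for downstream learning.

Their analysis concerns a fixed data matrix, and it leaves two statistical questions open. Which property of the underlying population does the embedding sequence estimate? Does the trajectory of a sample describe that sample, or the accidental arrangement of its neighbors?

The usual consistency theory for graph Laplacians does not apply. It requires connected graphs with diverging degrees, whereas the $t$-th pNMF graph has $n-t$ components. For $t/n\to s<1$ its average degree stays bounded, and as $s$ increases it passes through the percolation transition. With a nonuniform density, subcritical, critical, and supercritical regions coexist over a whole interval of scales.

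We answer both questions for global minimizers of the full nonconvex model, with all bases optimized and all nonnegativity constraints retained. The following results hold under the sampling model and parameter scaling of Section 3.1.

- We prove that the optimal value, the basis sequence, and the empirical law of the trajectories converge to those of an explicit continuum problem (Theorem 3.3). When that problem has several minimizers, convergence is to the set of minimizers. The limit has one more variable than the data, a random absorption time.

- We identify the limiting graph energy when the density crosses the percolation threshold (Section 4). Its coefficient degenerates on a moving boundary. Monotonicity of the filtration replaces all information about that boundary and about critical percolation.

- We show that $n^{1/2+2/k}$ is the sharp order of the graph weight. Below it, pNMF reduces to NMF without a graph (Theorem 6.1). At or above it, under a nondegeneracy condition, trajectories retain sampling noise of order one (Theorem 6.3).

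- For the decoupled model, we show that an initial fraction of the scales is asymptotically unaffected by the graph, however large its weight (Theorem 6.2). For a uniform density this fraction exceeds $0.31$ in every dimension. At later scales, strong regularization collapses the absorbed part of each density cluster to a point.

Section 2 recalls the model and earlier work, and Section 3 constructs the continuum problem. Section 4 states the estimates for the graph energy, which Section 5 uses to prove the limit theorem. Section 6 derives the consequences, and Section 7 concludes. The technical proofs are in the supplementary material.

## 2. Preliminaries and Related Work

### 2.1. Persistent NMF

Let $X=[x_1,\dots,x_n]\in\mathbb R_+^{p\times n}$. Let $\varepsilon_1<\dots<\varepsilon_m$ be the distinct positive edge lengths of a Euclidean minimum spanning tree, which are the positive finite $\mathcal H_0$ death values. The $t$-th graph joins $x_i$ and $x_j$ when $|x_i-x_j|\le\varepsilon_t$, with weight $\exp(-|x_i-x_j|^2/\varepsilon_t^\alpha)$. Write $L_t$ for its Laplacian. The model of [16] minimizes

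$$
\mathcal O=\sum_{t=1}^m\mathcal O_t+\lambda_2\sum_{t=2}^m\|H_t-H_{t-1}\|_F^2
$$

over $W_t\in\mathbb R_+^{p\times d}$ and $H_t\in\mathbb R_+^{d\times n}$, where

$$
\mathcal O_t=\|X-W_tH_t\|_F^2+\lambda_1\operatorname{Tr}(H_tL_tH_t^\top)+\lambda_3\big(\|W_t\|_F^2+\|H_t\|_F^2\big).
$$

The decoupled model has $\lambda_2=0$ and minimizes each $\mathcal O_t$ separately.

### 2.2. Continuum Limits of Graph Regularizers

Above the connectivity threshold, graph Dirichlet energies and their spectra converge to weighted continuum counterparts [8]. At bounded degree, Braides and Caroccia [4] treat planar Poisson clouds, and Faggionato [6] homogenizes random walks on stationary point processes. The closest analytic results are those of Armstrong and Venkatraman [2, 3]. They obtain optimal rates on the infinite cluster of a homogeneous Poisson process at any fixed supercritical intensity. Our results have no rates. They allow a nonuniform density that crosses the threshold, keep the finite clusters, and treat all scales jointly.

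Hartigan [9] and Penrose [12] related single-linkage clustering to percolation on density superlevel sets. We also borrow local Poisson approximation [13, 14] and the use of stationary divergence-free fields as test functions [17]. The two-phase form of our limit resembles double-porosity models [1].

### 2.3. Continuum Percolation

Let $\Pi$ be a unit-intensity Poisson process in $\mathbb R^k$, $k\ge2$. Let $G(z)$ join its points at distance at most $z^{1/k}$, and write $a\sim b$ for adjacency. After adding a point at the origin, let $C_z$ be its component and set

$$
\theta(z)=\mathbb P(|C_z|=\infty),\qquad \kappa(z)=\mathbb E\,|C_z|^{-1},\qquad z_c=\inf\{z:\theta(z)>0\}.
$$

The effective conductivity is

$$
\sigma(z)=\inf_\chi\ \frac12\,\mathbb E\sum_{b\sim0}\big(b_1+\chi(\Pi-b)-\chi(\Pi)\big)^2,
$$

where $\chi$ ranges over bounded measurable functions. We use three known results.

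**(P1)** We have $0<z_c<\infty$, and $G(z)$ almost surely has at most one infinite component [11, Chapter 3].

**(P2)** If $z<z_c$, then $\mathbb P(|C_z|\ge R)$ decays exponentially in $R$ [13, Section 10.1].

**(P3)** If $z>z_c$, then $\sigma(z)>0$ [7, Theorem 3.1(iii)], building on [15]. This is stated there for the infinite cluster, and the finite clusters only add nonnegative terms.

The function $\sigma$ is nondecreasing, and $\chi=0$ gives $\sigma(z)\le Cz^{1+2/k}$. The function $\kappa$ is continuous, being the uniform limit of $\mathbb E\min(|C_z|,R)^{-1}$. It is strictly decreasing, because the origin can acquire its first neighbor in any interval of $z$. With $\omega$ the volume of the unit ball,

$$
e^{-\omega z}\le\kappa(z)\le e^{-\omega z/2}. \tag{2.1}
$$

Indeed, $\kappa$ counts finite components per unit volume. Isolated points give the lower bound. For the upper bound, the leftmost point of a finite component has an empty half-ball on its left.

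## 3. Continuum Persistent NMF Modeling

### 3.1. Sampling Model and Normalization

**Assumption 3.1.** The set $M\subset\mathbb R_+^p$ is a compact connected smooth submanifold of dimension $k$, with $2\le k\le p$ and possibly with smooth boundary. The samples are independent with a continuous density $\rho>0$ on $M$. The integers $p,d$ and the exponent $\alpha\in(0,2)$ are fixed, and

$$
\Lambda_{1,n}:=\frac{\lambda_1}{n^{1/2+2/k}}\to\Lambda_1\in[0,\infty],\qquad
\frac{\lambda_2}{n^{5/2}}\to\Lambda_2\in(0,\infty),\qquad
\frac{\lambda_3}{n^{1/2}}\to\Lambda_3\in(0,\infty).
$$

This assumption is in force throughout. “With high probability” means with probability tending to one.

Let $G_n(\tau)$ join the samples at distance at most $(\tau/n)^{1/k}$, and put $\tau_t=n\varepsilon_t^k$. For a function $f$ on the samples, set

$$
\|f\|_n^2=\frac1n\sum_i|f_i|^2,\qquad
\mathcal D_\tau(f)=n^{2/k-1}\sum_{\{i,j\}\in G_n(\tau)}|f_i-f_j|^2 .
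$$

Write $W_t=n^{1/4}w_t$ and $H_t=n^{-1/4}[h_{t,1},\dots,h_{t,n}]$. Interpolate linearly between the nodes $s=t/n$ and extend by constants to $[0,1]$. This gives a basis path $w^n(s)$ and trajectories $h_i^n(s)$. With

$$
\varphi(w,x,h)=|x-wh|^2+\Lambda_3\big(\|w\|_F^2+|h|^2\big),
$$

substitution gives

$$
\frac{\mathcal O}{n^2}=(1+o(1))\left\{\frac1n\sum_{t=1}^m\Big[\frac1n\sum_i\varphi(w_t,x_i,h_{t,i})+\Lambda_{1,n}\mathcal D_{\tau_t}(h_t)\Big]+\Lambda_2\int_0^1\|\partial_sh^n\|_n^2\,ds\right\}. \tag{3.1}
$$

The error is uniform over the factors, because the edge weights lie between $\exp(-\varepsilon_m^{2-\alpha})$ and $1$, and $\varepsilon_m\to0$ by Proposition 3.2.

### 3.2. Limiting Scales and Absorption Times

Define

$$
S(\tau)=1-\int_M\kappa(\tau\rho)\,\rho\,dx .
$$

This is an increasing homeomorphism from $[0,\infty)$ onto $[0,1)$. Let $\tau(s)$ be its inverse, and put $\tau(s)=\infty$ for $s\ge1$. By (2.1),

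$$
c\log\frac1{1-s}\le\tau(s)\le C\log\frac1{1-s}. \tag{3.2}
$$

The *absorption time* $T_i$ of sample $i$ is the least $\tau$ at which its component in $G_n(\tau)$ has at least $\log n$ vertices. To describe its limit, let $Z=\inf\{z:|C_z|=\infty\}$. This variable is finite, at least $z_c$, and unbounded. Let $\xi$ have density $\rho$ and be independent of $Z$. Put $T=Z/\rho(\xi)$, and let $\pi$ be the law of $(\xi,T)$.

We call $\tau>0$ *regular* if, for almost every $x$, the number $\tau\rho(x)$ differs from $z_c$ and is a continuity point of $\theta$ and $\sigma$. Both functions are monotone, so all but countably many $\tau$ are regular. For regular $\tau$ we have $\pi(T=\tau)=0$ and $\pi(T\le\tau\mid x)=\theta(\tau\rho(x))$.

**Proposition 3.2 (Scales and Absorption Times).**

1. With high probability $m=n-1$. In probability, $\varepsilon_m\to0$ and $\max_{t\le s_1n}|\tau_t-\tau(t/n)|\to0$ for every $s_1<1$.
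2. The measures $\pi_n=\frac1n\sum_i\delta_{(x_i,T_i)}$ converge weakly to $\pi$ in probability.
3. For every Lipschitz function $g$ on $M$ and every integer $K\ge0$,
$$
\mathbb E\Big[\frac1n\sum_{t:\ \tau_t>K}\mathcal D_{\tau_t}(g)\Big]\le C\operatorname{Lip}(g)^2e^{-cK}.
$$

The proof is in Section SM1.

### 3.3. The Continuum Model

Define the percolating region and its energy by

$$
\Omega_\tau=\{x\in M:\tau\rho(x)>z_c\},\qquad
a_\tau=\rho^{1-2/k}\sigma(\tau\rho),\qquad
\mathcal E_\tau(u)=\int_{\Omega_\tau}a_\tau|\nabla u|^2dx .
$$

Here $\nabla$ is the gradient along $M$. The energy is infinite unless $u\in H^1_{\rm loc}(\Omega_\tau\setminus\partial M)$. The components of the sets $\Omega_\tau$ form Hartigan's cluster tree of $\rho$.

A pair $(w,h)$ is *admissible* if $w\in C([0,1];\mathbb R_+^{p\times d})$, if $h\in H^1([0,1];L^2(\pi;\mathbb R^d))$ is nonnegative, and if for almost every $s$ there is a function $u(s,\cdot)$ with

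$$
h(s,x,T)=u(s,x)\qquad\text{for $\pi$-almost all $(x,T)$ with }T<\tau(s). \tag{3.3}
$$

This determines $u(s,\cdot)$ on $\Omega_{\tau(s)}$. Writing $\|\cdot\|$ for the norm of $L^2(\pi)$ and using $\infty\cdot0=0$, set

$$
\mathcal J(w,h)=\int_0^1\Big[\underbrace{\int\varphi(w(s),x,h(s,x,T))\,d\pi}_{\text{reconstruction and factor penalty}}
+\underbrace{\Lambda_1\mathcal E_{\tau(s)}(u(s))}_{\text{geometry}}
+\underbrace{\Lambda_2\|\partial_sh(s)\|^2}_{\text{coupling}}\Big]ds .
$$

Thus samples at the same location share one embedding once they are absorbed. Until then, the graph reaches them only through the cross-scale coupling.

**Theorem 3.3 (Continuum Limit of pNMF).** Let Assumption 3.1 hold with $\Lambda_1\in(0,\infty]$. Then $\mathcal J$ attains its minimum, and

$$
n^{-2}\min\mathcal O\longrightarrow\min\mathcal J\qquad\text{in probability}.
$$

For any choice of global minimizers of $\mathcal O$, let $\mu_n=\frac1n\sum_i\delta_{(x_i,T_i,h_i^n)}$. Then the distance from $(w^n,\mu_n)$ to

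$$
\Big\{\big(w,\ \operatorname{Law}(\xi,T,h(\cdot,\xi,T))\big):\ (w,h)\text{ minimizes }\mathcal J\Big\}
$$

tends to zero in probability. Basis paths carry the uniform norm, and measures on $M\times[0,\infty)\times C([0,1];\mathbb R^d)$ carry the Lévy–Prokhorov metric.

## 4. Graph Energy Across the Percolation Transition

The first estimate produces both the constraint (3.3) and the conductivity. It concerns arbitrary bounded functions on the samples and does not involve the factorization.

**Proposition 4.1 (Lower Bound for the Graph Energy).** Every sequence of sample sizes tending to infinity has a subsequence on which the following holds almost surely. Suppose that, along any further subsequence, $\tau^n$ converges to a regular $\tau$ and $f^n$ are uniformly bounded functions on the samples with $f^n\pi_n\rightharpoonup f\pi$. If $\liminf\mathcal D_{\tau^n}(f^n)<\infty$, then $f(x,T)=u(x)$ on $\{T<\tau\}$ for some $u$, and

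$$
\liminf\mathcal D_{\tau^n}(f^n)\ge\mathcal E_\tau(u).
$$

For the matching upper bound, we correct a smooth function by averaging on the graph. Let $P$ be the lazy random-walk operator,

$$
(Pf)_i=\tfrac12f_i+\frac1{2\deg i}\sum_{j\sim i}f_j,
$$

with $(Pf)_i=f_i$ at isolated vertices. Let $Q$ replace $f$ by its mean on each component with fewer than $\log^2n$ vertices, leaving the other values unchanged.

**Proposition 4.2 (Recovery at One Scale).** There are locally bounded functions $\sigma_N\downarrow\sigma$ with the following properties. Fix $\tau$ and $N$, let $P,Q$ act on $G_n(\tau)$, and let $g$ range over a bounded subset of $C^2(M;\mathbb R^d)$. Then $P^Ng-g\to0$ and $Qg-g\to0$ uniformly. Moreover:

1. Uniformly in $g$ and in probability,
$$
\mathcal D_\tau(P^Ng)\to\int_M\rho^{1-2/k}\sigma_N(\tau\rho)|\nabla g|^2dx .
$$
2. For fixed $z'<z_c$, with high probability $\mathcal D_\tau(Qg)=0$ for every $g$ whose gradient vanishes on $\{\tau\rho>z'\}$.

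Section SM2 proves both propositions. To combine them, smooth functions must be dense in energy. This can fail for degenerate weights, and our weight degenerates on an arbitrary level set and diverges as $s\to1$. A small shift in the scale variable resolves the difficulty. Let

$$
\mathcal K=\{(s,x)\in[0,1]\times M:\tau(s)\rho(x)\ge z_c\}.
$$

**Proposition 4.3 (Smooth Competitors).** Let $h$ be admissible with $e:=\int_0^1\mathcal E_{\tau(s)}(u(s))\,ds<\infty$. For every $\eta>0$ there are functions $\tilde u(s,x)$ and $\tilde v(s,x,T)$ such that:

1. $\tilde u$ is smooth on $[0,1]\times M$ and independent of $s$ near $s=1$.
2. $\tilde v$ and $\partial_s\tilde v$ are continuous, with compact support in $\{T>\tau(s)\}$.
3. $\tilde u+\tilde v$ is within $\eta$ of $h$ in $H^1([0,1];L^2(\pi))$, and $\int_0^1\mathcal E_{\tau(s)}(\tilde u(s))\,ds\le e+\eta$.
4. If $e=0$, then $\nabla\tilde u$ vanishes on a neighborhood of $\mathcal K$.

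The construction is in Section SM3.

## 5. Convergence of the Coupled Model

This section proves Theorem 3.3.

### 5.1. Upper Bound

Let $\mathcal J(w,h)<\infty$, and take $\tilde u,\tilde v$ from Proposition 4.3.

*Unabsorbed samples.* Consider the component of $i$ just before time $T_i$. It has fewer than $\log n$ vertices, all with absorption time $T_i$. Let $\hat x_i$ be its sample of least index, so that $|\hat x_i-x_i|\le(T_i/n)^{1/k}\log n$. Define

$$
V_i(s)=\tilde v(s,\hat x_i,T_i).
$$

Let $\{i,j\}$ be an edge of $G_n(\tau_t)$. If $T_i>\tau_t$, then $(\hat x_i,T_i)=(\hat x_j,T_j)$. Otherwise $T_i,T_j\le\tau_t$. By the support of $\tilde v$ and Proposition 3.2(1), with high probability $V_i(t/n)=V_j(t/n)=0$ in all such cases. Hence $V(t/n)$ is constant across every edge of $G_n(\tau_t)$.

*Absorbed samples, $\Lambda_1<\infty$.* Choose $\gamma$ so small that $\tilde u(s)$ equals a fixed function $g$ for $s\ge1-2\gamma$. Take a uniform grid $s_l$ of mesh $\Delta<\gamma/3$, with its piecewise linear partition of unity $\chi_l$. If $s_l\le1-\gamma$, let $R_l$ be the operator $P^N$ of $G_n(\tau(s_{l+2}))$. Otherwise let $R_l$ be the identity. Put

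$$
U(s)=\sum_l\chi_l(s)\,R_l\tilde u(s).
$$

With high probability, $\tau_t\le\tau(s_{l+2})$ whenever $\chi_l(t/n)>0$ and $s_l\le1-\gamma$. The energy $\mathcal D_\tau(f)$ is convex in $f$ and nondecreasing in $\tau$. Proposition 4.2(1) therefore gives

$$
\frac1n\sum_t\mathcal D_{\tau_t}(U(t/n))\le
\sum_{s_l\le1-\gamma}\int_0^1\!\chi_l\!\int_M\rho^{1-2/k}\sigma_N(\tau(s_{l+2})\rho)|\nabla\tilde u|^2dx\,ds
+\frac1n\sum_{t>(1-2\gamma)n}\mathcal D_{\tau_t}(g)+o(1).
$$

For small $\gamma$, the last sum is small in probability by Proposition 3.2(1) and (3). In the first sum, let $N\to\infty$ and then $\Delta\to0$. Since $\tau(s)$ is regular for almost every $s$, dominated convergence bounds the result by $\int_0^1\mathcal E_{\tau(s)}(\tilde u(s))\,ds$.

*Absorbed samples, $\Lambda_1=\infty$.* Use $Q$ in place of $P^N$. Now $g$ is constant and $\nabla\tilde u$ vanishes near $\mathcal K$. The compact sets $\{\tau(s+3\Delta)\rho(x)\ge z'\}$ decrease to $\mathcal K$ as $\Delta\downarrow0$ and $z'\uparrow z_c$. For suitable $\Delta$ and $z'$, Proposition 4.2(2) thus makes every graph energy exactly zero with high probability.

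*The competitor.* Take

$$
w_t=w(t/n),\qquad h_{t,i}=[U_i(t/n)+V_i(t/n)]_+ .
$$

Taking positive parts does not increase the graph or coupling terms. The function $U_i+V_i$ and its $s$-derivative are uniformly within $o(1)$ of $(\tilde u+\tilde v)(s,x_i,T_i)$ and its derivative. Here we use $\sum_l\chi_l'=0$.

By Proposition 3.2(2), the terms of (3.1) other than the graph term are asymptotically at most

$$
\int_0^1\Big[\int\varphi(w,x,[\tilde u+\tilde v]_+)\,d\pi+\Lambda_2\|\partial_s(\tilde u+\tilde v)\|^2\Big]ds .
$$

Letting $\tilde u+\tilde v\to h\ge0$, we obtain

$$
\mathbb P\big(n^{-2}\min\mathcal O\le\inf\mathcal J+\eta\big)\to1\qquad\text{for every }\eta>0. \tag{5.1}
$$

### 5.2. Compactness and Lower Bound

Consider a global minimizer. Comparison with the zero factors bounds $\mathcal O/n^2$, and hence $\int\|\partial_sh^n\|_n^2ds$. Replacing one $w_t$ by zero bounds $\|w_t\|_F$.

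Choose $(t,i)$ maximizing $|h_{t,i}|$. The derivative of $\mathcal O$ under dilation of this one vector vanishes, and the graph and coupling terms contribute nonnegatively to it. Thus

$$
|w_th_{t,i}|^2-\langle x_i,w_th_{t,i}\rangle+\lambda_3n^{-1/2}|h_{t,i}|^2\le0,
$$

which bounds all trajectories uniformly.

Each $w_t$ minimizes a uniformly strongly convex function whose gradient is Lipschitz in $h_t$. Therefore

$$
\|w_t-w_{t'}\|_F\le C\|h_t-h_{t'}\|_n\le C\,(|t-t'|/n)^{1/2}. \tag{5.2}
$$

From any subsequence, extract one on which Proposition 4.1 applies, the limits in Proposition 3.2 hold almost surely, and $\limsup n^{-2}\min\mathcal O\le\inf\mathcal J$ almost surely. Fix such an outcome. The bounds above make $(w^n)$ precompact and $(\mu_n)$ tight. Take any limit point, say $w^n\to w$ and $\mu_n\to\operatorname{Law}(\xi,T,Y)$. Define

$$
h(s,\xi,T)=\mathbb E[Y(s)\mid\xi,T].
$$

The first term of (3.1) converges to $\mathbb E\int\varphi(w,\xi,Y)\,ds$. Since $\varphi$ is quadratic in its last argument,

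$$
\mathbb E\,\varphi(w,\xi,Y)\ge\mathbb E\,\varphi(w,\xi,h)+\Lambda_3\mathbb E|Y-h|^2 .
$$

Lower semicontinuity and Jensen's inequality give

$$
\liminf\int\|\partial_sh^n\|_n^2\,ds\ge\mathbb E\int|Y'|^2ds\ge\int\|\partial_sh\|^2ds .
$$

For each $s\in(0,1)$ we have $h_{\lceil sn\rceil}\pi_n\rightharpoonup h(s)\pi$. Since $\Lambda_1>0$, Fatou's lemma shows that $\liminf\mathcal D_{\tau_{\lceil sn\rceil}}(h_{\lceil sn\rceil})$ is finite for almost every $s$. It is zero for almost every $s$ if $\Lambda_1=\infty$. Proposition 4.1 now shows that $(w,h)$ is admissible and

$$
\inf\mathcal J\ge\liminf\frac{\min\mathcal O}{n^2}\ge\mathcal J(w,h)+\Lambda_3\,\mathbb E\int_0^1|Y-h|^2ds .
$$

Hence $(w,h)$ minimizes $\mathcal J$, the optimal values converge, and $Y=h(\cdot,\xi,T)$ almost surely. The initial subsequence was arbitrary, so Theorem 3.3 follows. ∎

## 6. Phase Transition and Reproducibility

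### 6.1. Weak Graph Regularization

Population NMF with the factor penalty has encoder and optimal value

$$
h_w(x)=\operatorname*{argmin}_{h\ge0}\varphi(w,x,h),\qquad
F_0=\min_{w\ge0}\mathbb E\,\varphi(w,\xi,h_w(\xi)).
$$

**Theorem 6.1 (Reduction to NMF).** Let Assumption 3.1 hold with $\Lambda_1=0$. Then $n^{-2}\min\mathcal O\to F_0$ in probability. Global minimizers converge, in the sense of Theorem 3.3, to the set of scale-independent pairs $(w,h_w)$ attaining $F_0$.

*Proof.* Strong convexity makes $h_w$ Lipschitz. Use an optimal $w$ and $h_{t,i}=h_w(x_i)$ at every scale. Proposition 3.2(3) with $K=0$ shows that the graph term tends to zero, which gives the upper bound.

The compactness argument of Section 5.2 still applies. Every limit point satisfies

$$
\mathbb E\int_0^1\big(\varphi(w,\xi,Y)+\Lambda_2|Y'|^2\big)\,ds\le F_0 .
$$

The first term alone is at least $F_0$. Thus each $w(s)$ is optimal, and $Y(s)=h_{w(s)}(\xi)$ is constant in $s$. The optimal basis for a given $Y$ is unique, so $w$ is constant too. ∎

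### 6.2. Single Scales and the Cluster Tree

Let $F(s)$ be the infimum of

$$
\int\varphi(w,x,h)\,d\pi+\Lambda_1\mathcal E_{\tau(s)}(u)
$$

over $w\ge0$ and nonnegative $h\in L^2(\pi)$ satisfying (3.3) at the single index $s$. Put $s_c=S(z_c/\max\rho)>0$.

**Theorem 6.2 (Limit of the Decoupled Model).** Let Assumption 3.1 hold with $\Lambda_1\in(0,\infty]$, except that $\lambda_2=0$. For all but countably many $s\in(0,1)$, including every $s<s_c$,

$$
n^{-1}\min\mathcal O_{\lceil sn\rceil}\to F(s)\qquad\text{in probability}.
$$

The basis and the empirical law of $(x_i,T_i,h_{\lceil sn\rceil,i})$ converge to the set of minimizers, as in Theorem 3.3. For these $s$, every minimizer has the following properties.

1. Unabsorbed samples are encoded without the graph: $h(x,T)=h_w(x)$ for $T>\tau(s)$.
2. If $s<s_c$, then $h=h_w$ everywhere and $F(s)=F_0$.
3. If $\Lambda_1=\infty$, then $u=h_w(\bar x_A)$ on each component $A$ of $\{\rho>z_c/\tau(s)\}$, where
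$$
\bar x_A=\frac{\int_Ax\,\theta(\tau(s)\rho)\rho\,dx}{\int_A\theta(\tau(s)\rho)\rho\,dx}.
$$

For constant $\rho$, we have $s_c=1-\kappa(z_c)\ge(1-e^{-1})/2>0.31$.

*Proof.* The function $F$ is nondecreasing. Take $s$ such that $F$ is continuous at $s$ and $\tau(s)$ is regular. The lower bound and the identification of limit points are those of Section 5.2, without the integral over $s$.

For the upper bound, take a competitor of finite cost at an index $s'>s$. Its function $u$ is in $H^1$ on a neighborhood of the compact set $\{\tau(s)\rho\ge z_c\}$. Multiply $u$ by a cutoff equal to one near that set, obtaining $\bar u\in H^1(M)$. Then $h-\bar u$ vanishes for $T\le\tau(s)$.

Approximate $\bar u$ by a smooth $\tilde u$ as in Section SM3. Approximate $h-\bar u$ in $L^2(\pi)$ by a continuous $\tilde v$ with compact support in $\{T>\tau(s)\}$. Apply the construction of Section 5.1 with a single operator, at a scale slightly above $\tau(s)$. This bounds the limit superior by $F(s')$, and we let $s'\downarrow s$.

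Part 1 follows by pointwise minimization. For $s<s_c$ the constraint and the energy are void, which gives part 2 and shows that no such $s$ is exceptional. In part 3, $u$ is constant on $A$ by (P3). Averaging the quadratic loss over $A$ then replaces $x$ by $\bar x_A$, up to an additive constant.

Finally, comparison with a branching process of mean $\omega z$ gives $\omega z_c\ge1$. Separating the event that the origin is isolated gives $\kappa(z)\le(1+e^{-\omega z})/2$. ∎

### 6.3. Sampling Noise in the Trajectories

The variable $Z$ records the microscopic arrangement of the other samples and is independent of $\xi$. The next theorem shows that the coupled model does not average it out. Let $\bar x=\mathbb E\xi$ and

$$
\mathcal V(h)=\int_0^1\mathbb E\big|h(s,\xi,T)-\mathbb E[h(s,\xi,T)\mid\xi]\big|^2ds .
$$

**Theorem 6.3 (Trajectories Are Not Determined by the Samples).** Let Assumption 3.1 hold with $\Lambda_1\in(0,\infty]$. Suppose that $\Lambda_3<|\bar x|$ and that $x\mapsto\langle\bar x,x\rangle$ is not constant on $M$. Then there is $c>0$ such that $\mathcal V(h)\ge2c$ for every minimizer of $\mathcal J$. Consequently, for every continuous $\Theta:[0,1]\times M\to\mathbb R^d$, global minimizers of pNMF satisfy

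$$
\frac1n\sum_i\int_0^1|h_i^n(s)-\Theta(s,x_i)|^2ds\ge c
$$

with high probability.

*Proof.* Suppose that a minimizer has $h(s,x,T)=u(s,x)$ for all $T$. Put

$$
r=(w^\top w+\Lambda_3I)u-w^\top x .
$$

Let $\eta\in C_c^\infty(0,s_1)$ with $s_1<1$, and let $q(x)$ be bounded and measurable. Set

$$
\zeta(s,x,T)=\eta(s)\,q(x)\,\frac{\mathbf 1\{T>\tau(s_1)\}}{\pi(T>\tau(s_1)\mid x)} .
$$

This function is bounded because $Z$ is unbounded. Perturbations supported where $\zeta\ne0$ affect neither (3.3) nor the graph energy.

Add a small positive multiple of $\zeta$ to coordinate $b$ of $h$, when $\eta,q\ge0$. Minimality gives

$$
\int_0^1\mathbb E\big[q\,(r_b\eta+\Lambda_2u_b'\eta')\big]ds\ge0, \tag{6.1}
$$

where primes denote $s$-derivatives. Multiplying coordinate $b$ by $1+\epsilon\zeta$ is feasible for small $\epsilon$ of either sign, so for all $\eta,q$,

$$
\int_0^1\mathbb E\big[q\,(r_b\eta u_b+\Lambda_2u_b'(\eta u_b)')\big]ds=0. \tag{6.2}
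$$

Now multiply all of $h$ by $1+\epsilon\eta(s)$. By (6.2) with $q=1$, only the graph term can contribute to the first variation. Hence $\mathcal E_{\tau(s)}(u(s))=0$ for almost every $s$. When $\Lambda_1=\infty$, this already follows from $\mathcal J<\infty$.

For $s>s_*:=S(z_c/\min\rho)$, the percolating region is all of $M$. Therefore $u(s,x)=y(s)$ is independent of $x$. The optimal basis is then

$$
w(s)=\frac{\bar x\,y(s)^\top}{|y(s)|^2+\Lambda_3}.
$$

In (6.2), take $\eta$ supported in $(s_*,1)$ and the centered function $q(x)=\langle\bar x,x\rangle-|\bar x|^2$. All terms independent of $x$ disappear, leaving

$$
\operatorname{Var}\langle\bar x,\xi\rangle\int\frac{\eta\,y_b^2}{|y|^2+\Lambda_3}\,ds=0 .
$$

The variance is positive, so $u=0$ for $s>s_*$.

Let $\bar m(s)=\mathbb E\sum_bu_b(s,\xi)\ge0$. Since $w^\top x\ge0$, inequality (6.1) gives $\bar m''\le C\bar m$ in the sense of distributions. The function

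$$
\bar m(s)-C\int_s^1(s'-s)\,\bar m(s')\,ds'
$$

is therefore concave. It vanishes on $(s_*,1)$, so it is nonpositive. Gronwall's inequality gives $\bar m\equiv0$.

Thus $h=0$ and $\min\mathcal J=\mathbb E|\xi|^2$. But a constant embedding $y\ge0$ with $|y|^2=|\bar x|-\Lambda_3$ and its optimal basis have value $\mathbb E|\xi|^2-(|\bar x|-\Lambda_3)^2$. This contradiction shows that $\mathcal V(h)>0$ for every minimizer.

For uniformity, take a sequence of minimizers. The embeddings are bounded in $H^1([0,1];L^2(\pi))$, and the bases are bounded and equicontinuous as in (5.2). A subsequence converges weakly in $h$ and uniformly in $w$. For fixed $w$, the functional $\mathcal J$ is convex and lower semicontinuous in $h$, because $a_\tau$ is locally bounded below on $\Omega_\tau$. Hence the limit is a minimizer. Since $\mathcal V$ is weakly lower semicontinuous, its infimum over minimizers is positive.

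The last assertion follows from Theorem 3.3, because conditional expectation minimizes mean squared error. ∎

Stronger coupling reduces this noise. By (3.3) and continuity, $h(1)$ depends on $x$ alone, so every minimizer satisfies

$$
\mathcal V(h)\le\int_0^1\|h(s)-h(1)\|^2ds\le\frac{\mathbb E|\xi|^2}{2\Lambda_2}.
$$

The same bound shows that, as $\Lambda_2\to\infty$, the variation across scales vanishes along with the noise.

## 7. Conclusion

Under Assumption 3.1, the pNMF sequence has a deterministic limiting problem governed by continuum percolation. Its geometric regularization acts on the density cluster tree, and only on samples that have joined a percolating cluster. Under the nondegeneracy condition of Theorem 6.3, no choice of $\Lambda_1$ gives both a nontrivial graph effect and trajectories determined by the samples. A method that learns from individual trajectories should therefore account for the absorption time, for example by averaging over nearby samples.

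The results are qualitative and concern global minimizers. They do not cover other stationary points, disconnected supports, vanishing densities, or an ambient dimension that grows with $n$. The last of these is the natural next step for single-cell data.

---

# Supplementary Materials

## SM1. Local Structure and the Selected Scales

### SM1.1. Local Averages

Put $\ell=n^{-1/k}$. For random weights $\psi=(\psi_i)$ on the samples, define

$$
A_L\psi(x)=\frac1{\omega L^k}\sum_{i:\ |x_i-x|\le L\ell}\psi_i .
$$

We say that $\psi$ *has density* $\bar\psi$ if

$$
\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb E\|A_L\psi-\bar\psi\|_{L^1(M)}=0 .
$$

A ball of radius $r$ centered on $M$ meets $M$ in volume at most $Cr^k$. If the ball is small and misses $\partial M$, this volume is $(1+o(1))\omega r^k$. Hence $\|A_L\psi\|_{L^1}\le\frac Cn\sum_i|\psi_i|$. For continuous $q$, uniformly bounded $f_i$, and $L\ell\to0$, we also get

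$$
\int_Mq\,A_L(f\psi)\,dx-\frac1n\sum_iq(x_i)f_i\psi_i\to0, \tag{SM1}
$$

provided that $\frac1n\sum_i|\psi_i|$ stays bounded and its part within $L\ell$ of $\partial M$ tends to zero. Both conditions hold in expectation for all weights below. In particular, if $\psi$ has density $\bar\psi$, then $\frac1n\sum_i\psi_i\delta_{x_i}\rightharpoonup\bar\psi\,dx$ in probability.

Call $\psi$ *local* if $\psi_i$ is a fixed function of those vectors $(x_j-x_i)/\ell$ that lie in a fixed ball, is bounded by a polynomial in their number, and is continuous except where a distance equals a connection radius.

At an interior point $x$, the configuration $\{(x_i-x)/\ell\}$ converges locally in law to a Poisson process of intensity $\rho(x)$ on the tangent space. After a further dilation, $G_n(\tau)$ becomes $G(\tau\rho(x))$. Point counts in bounded sets have bounded moments of all orders, uniformly in $x$.

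Thus, for local weights, $A_L\psi(x)$ converges in law and with its moments to the corresponding Poisson average. Apply the mean ergodic theorem as $L\to\infty$, and dominated convergence in $x$. This shows that *local weights have a density, equal to $\rho(x)$ times their Poisson expectation at an added point.*

### SM1.2. Poisson Comparison in Charts

Fix $\eta\in(0,1)$. Each interior point is covered by a smooth chart $\Phi:B\to M$, defined on a ball $B\subset\mathbb R^k$ and staying away from $\partial M$, such that

$$
(1-\eta)|y-y'|\le|\Phi(y)-\Phi(y')|\le|y-y'| .
$$

If $B$ is small, there is a constant $\rho'$ with

$$
(1-\eta)^{k+1}\sup_{\Phi(B)}\rho\le\rho'<\inf_B\,(\rho\circ\Phi)\operatorname{Jac}\Phi .
$$

Put $\delta=(n\rho')^{-1/k}$. For any fixed $c<1$, the sample can be coupled to contain, with high probability, a Poisson process of intensity $cn\rho$. Thinning gives a coupling with a unit Poisson process $\Pi$ on $\mathbb R^k$ in which, with high probability, all points of $\Phi(\delta\Pi\cap B)$ are samples. Every edge of $G(\tau\rho')$ between these points is then an edge of $G_n(\tau)$.

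### SM1.3. Proof of Proposition 3.2

Let $\beta(\tau)$ be the number of components of $G_n(\tau)$. We first show that

$$
\mathbb E[\beta(\tau)-1]\le ne^{-c\tau}. \tag{SM2}
$$

Put $r=(\tau/n)^{1/k}$ and fix $o\in M$. In each component, choose a sample $x_i$ nearest to $o$ in the intrinsic distance. At most one chosen sample lies within $r/2$ of $o$. From any other, move a distance $r/2$ along a shortest path toward $o$. The intrinsic ball of radius $r/4$ about the point reached contains no sample. Given $x_i$, this has probability at most $(1-cr^k)^{n-1}$, which proves (SM2).

*Part 1.* By (SM2), $\varepsilon_m\to0$ in probability. Pairwise distances below a fixed small constant are almost surely distinct. Hence, with high probability, $m=n-1$ and $\beta(\tau_t)=n-t$.

Let $C_i$ be the component of $i$ in $G_n(\tau)$, so that $\beta(\tau)=\sum_i|C_i|^{-1}$. The summands are within $1/R$ of the local weights $\min(|C_i|,R)^{-1}$. Therefore $\beta(\tau)/n\to1-S(\tau)$. Inverting these monotone functions proves part 1.

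*Part 2.* We show that, for regular $\tau$,

$$
\mathbf 1\{T_i\le\tau\}\quad\text{has density}\quad\rho\,\theta(\tau\rho). \tag{SM3}
$$

For large $n$ these weights are at most the local weights $\mathbf 1\{|C_i|\ge R\}$, whose densities decrease to $\rho\,\theta(\tau\rho)$ as $R\to\infty$. It therefore suffices to prove

$$
\liminf\mathbb P(T_1\le\tau)\ge\int\rho\,\theta(\tau\rho)\,dx .
$$

Condition on $x_1=x$ in the interior, and apply Section SM1.2 to the other samples. With probability $\theta(\tau\rho')$, the added point $\Phi^{-1}(x)/\delta$ lies in an infinite component of $G(\tau\rho')$. The component of $x_1$ then contains a path with at least a constant times $n^{1/k}$ vertices. Let $\eta\to0$, and use regularity and Fatou's lemma. This proves (SM3), which implies part 2.

*Part 3.* At most $\beta(l)-1$ indices have $\tau_t>l$. Hence

$$
\frac1n\sum_{\tau_t>K}\mathcal D_{\tau_t}(g)\le\sum_{l\ge K}\frac{\beta(l)-1}{n}\,\mathcal D_{l+1}(g).
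$$

The first factor lies in $[0,1]$, so its second moment is at most $e^{-cl}$. The second factor is at most $\operatorname{Lip}(g)^2(l+1)^{2/k}$ times the average degree, whose second moment is at most $C(l+1)^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

## SM2. Proofs for the Graph Energy

### SM2.1. The Stationary Current

On $G(z)$, consider stationary antisymmetric edge fields $j(a,b)$ with squared norm $\frac12\mathbb E\sum_{b\sim0}|j(0,b)|^2$. Give stationary vertex functions the squared norm $\mathbb E[\deg(0)\chi^2]$. The discrete gradient $\mathrm d$ then satisfies

$$
\|\mathrm d\|^2\le2,\qquad(\mathrm d^*j)(a)=-\frac1{\deg a}\sum_{b\sim a}j(a,b).
$$

Let $P$ be the lazy walk on $G(z)$, and define the $\mathbb R^k$-valued fields

$$
j_N(a,b)=(P^N\mathrm{id})(b)-(P^N\mathrm{id})(a).
$$

Then $j_0(a,b)=b-a$ and $j_{N+1}=(I-\frac12\mathrm d\mathrm d^*)j_N$. The operator $I-\frac12\mathrm d\mathrm d^*$ is a positive semidefinite contraction. Hence $j_N$ converges in norm to the orthogonal projection $j$ of $j_0$ onto $\ker\mathrm d^*$.

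Let $\sigma_N(z)$ be the squared norm of the first coordinate of $j_N$. By definition, $\sigma(z)$ is the squared distance from the first coordinate of $j_0$ to the range of $\mathrm d$. Thus $\sigma_N\downarrow\sigma$, and $\sigma_N\le\sigma_0\le Cz^{1+2/k}$. Isotropy and orthogonality give

$$
\sum_{b\sim a}j(a,b)=0,\qquad
\frac12\mathbb E\sum_{b\sim0}j(0,b)\otimes j(0,b)=\frac12\mathbb E\sum_{b\sim0}j(0,b)\otimes b=\sigma(z)I. \tag{SM4}
$$

On a finite component $P^N\mathrm{id}$ converges to a constant, so $j$ vanishes there. In particular $\sigma(z)=0$ for $z<z_c$.

### SM2.2. Proof of Proposition 4.1

*Step 1: choice of the subsequence.* Fix a countable dense set $\mathcal T$ of regular values. For each $\eta=1/2,1/3,\dots$, fix countably many charts as in Section SM1.2 that cover the interior of $M$. For a chart and $\tau'\in\mathcal T$, let $j$ be the current of $G(\tau'\rho')$ and set

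$$
\Gamma_a=\frac12\sum_{b\sim a}j(a,b)\otimes(b-a).
$$

Attach $\Gamma_a$ to the sample $\Phi(\delta a)$, and zero to all other samples. Small balls in $M$ pull back to approximate ellipsoids. By the mean ergodic theorem and (SM4), these weights have density

$$
\rho'\sigma(\tau'\rho')\,I/\operatorname{Jac}\Phi\qquad\text{on }\Phi(B).
$$

The absolute values of their entries also have densities. Together with the weights (SM3) for $\tau'\in\mathcal T$, they form a countable family.

Call $x$ *good* for $(\tau',L)$ if any two samples within $L\ell$ of $x$ that are absorbed by time $\tau'$ are joined in $G_n(\tau')$ by a path of at most $\log n$ edges. For fixed $L$, the expected volume of the bad set tends to zero. Indeed, for fixed $R$ and large $n$, a bad ball contains two samples that lie in components of size at least $R$ and are not joined within $R$ steps. This event is local. As $R\to\infty$, its Poisson probability decreases to the probability that two infinite components meet the ball, which is zero by (P1).

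A diagonal argument gives $L_n\to\infty$ with $L_n\le\log n$ such that, in probability, all bad volumes tend to zero and $A_{L_n}\psi\to\bar\psi$ in $L^1$ for the whole family.

Pass to a subsequence on which these limits and $\pi_n\to\pi$ hold almost surely. We also require that each chart coupling eventually succeeds. Finally, we require that the measures on $B$ with masses $\delta^k\sum_b|j(a,b)|$ and $\delta^k\sum_bj(a,b)\otimes j(a,b)$ at the points $\delta a$ converge weakly to their ergodic limits.

The rest of the proof is deterministic. We may treat each coordinate of $f^n$ separately and assume that $\mathcal D_{\tau^n}(f^n)$ converges to a finite limit.

*Step 2: absorbed samples share one value.* Fix $\tau'\in\mathcal T$ with $\tau'<\tau$. Among the samples within $L_n\ell$ of $x$ that have $T_i\le\tau'$, let $\hat f^n(x)$ be the value of $f^n$ at the least index, and let $\operatorname{osc}_n(x)$ be the oscillation of $f^n$. Both are zero if there is no such sample.

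At a good point, the connecting paths stay within $C\ell\log n$ of $x$. The Cauchy–Schwarz inequality along these paths gives

$$
\int_{\rm good}\operatorname{osc}_n^2\,dx\le C(\log n)^{k+1}n^{-2/k}\,\mathcal D_{\tau'}(f^n)\to0 .
$$

Thus $\operatorname{osc}_n$ is bounded and tends to zero in measure.

If a weight $\psi$ of the family is supported on $\{T_i\le\tau'\}$, then

$$
|A_{L_n}(f^n\psi)-\hat f^nA_{L_n}\psi|\le\operatorname{osc}_n\cdot A_{L_n}|\psi| .
$$

The right side tends to zero in $L^1$, because $A_{L_n}|\psi|$ converges in $L^1$. Along a further subsequence, $\hat f^n$ has a weak-$*$ limit $u$. By (SM1),

$$
\frac1n\sum_if_i^n\psi_i\,\delta_{x_i}\rightharpoonup u\,\bar\psi\,dx . \tag{SM5}
$$

Take $\psi_i=\mathbf 1\{T_i\le\tau''\}$ with $\tau''\le\tau'$ in $\mathcal T$. For almost every $x$, this gives

$$
\int_{T\le\tau''}f(x,T)\,\pi(dT\mid x)=u(x)\,\pi(T\le\tau''\mid x).
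$$

Hence $f=u$ on $\{T\le\tau'\}$. This determines $u$ on $\Omega_{\tau'}$, consistently in $\tau'$. Letting $\tau'\uparrow\tau$ proves the first assertion.

Relation (SM5) also applies to $\Gamma$, for test functions compactly supported in $\Phi(B)$. Indeed, $\Gamma_a\ne0$ only on the infinite component. Its points over a compact subset of $B$ have $T_i\le\tau'$ for large $n$.

*Step 3: the energy.* Give each edge of $G_n(\tau^n)$ the mass $n^{2/k-1}|f_i^n-f_j^n|^2$, placed at one endpoint. Let $\nu$ be a weak limit of these measures, so that $\nu(M)=\lim\mathcal D_{\tau^n}(f^n)$.

Take a chart with $z=\tau'\rho'>z_c$ and a field $\Psi\in C_c^\infty(B;\mathbb R^k)$. Write $f_a$ for the value of $f^n$ at $\Phi(\delta a)$, and sum over the edges of $G(z)$:

$$
I_n=\delta^{k-1}\sum_{\{a,b\}}(f_b-f_a)\,j(a,b)\cdot\frac{\Psi(\delta a)+\Psi(\delta b)}2 .
$$

Since $j$ is antisymmetric and divergence-free,

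$$
I_n=-\delta^{k-1}\sum_af_a\sum_{b\sim a}j(a,b)\cdot\frac{\Psi(\delta b)-\Psi(\delta a)}2
=-\delta^k\sum_af_a\,\langle\Gamma_a,D\Psi(\delta a)\rangle_F+O(\delta).
$$

By (SM5),

$$
I_n\to-\sigma(z)\int_B(u\circ\Phi)\operatorname{div}\Psi\,dy .
$$

On the other hand, $\delta^{k-2}=(n\rho')^{2/k-1}$. The Cauchy–Schwarz inequality and (SM4) give

$$
\limsup I_n^2\le(\rho')^{2/k-1}\,\nu(\Phi(\operatorname{supp}\Psi))\;\sigma(z)\int_B|\Psi|^2dy .
$$

Since $\sigma(z)>0$, duality shows that $u\circ\Phi\in H^1(B)$. For every open $B'\subset B$, it also gives

$$
\nu(\Phi(B'))\ge(\rho')^{1-2/k}\sigma(z)\int_{B'}|\nabla(u\circ\Phi)|^2dy
\ge(1-\eta)^2(\rho')^{1-2/k}\sigma(\tau'\rho')\int_{\Phi(B')}|\nabla u|^2dx .
$$

This bounds the density of the absolutely continuous part of $\nu$ from below, almost everywhere on $\Phi(B)$. Take the supremum over the countably many charts and values $\tau'<\tau$. Since $\tau$ is regular, the density is at least $a_\tau|\nabla u|^2$ almost everywhere on $\Omega_\tau$. Hence $\nu(M)\ge\mathcal E_\tau(u)$. ∎

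### SM2.3. Proof of Proposition 4.2

The operators $P^N$ and $Q$ average over distances $O(\ell)$ and $O(\ell\log^2n)$, respectively. This gives the uniform convergence.

*Part 1.* Extend $g$ to $\mathbb R^p$ with bounded $C^2$ norm, and put $y=P^N\mathrm{id}$. On each edge, Taylor's formula gives

$$
(P^Ng)_j-(P^Ng)_i=Dg(x_i)(y_j-y_i)+O(\ell^2).
$$

The error changes $\mathcal D_\tau$ by $O(\ell)$ times the average degree. The matrix weights

$$
\psi_i=\frac{1}{2\ell^{2}}\sum_{j\sim i}(y_j-y_i)\otimes(y_j-y_i)
$$

are local. Their density is $\rho^{1-2/k}\sigma_N(\tau\rho)$ times the projection onto the tangent space. Testing against $Dg^\top Dg$ gives the limit. These test functions are bounded and equicontinuous, so the limit is uniform in $g$.

*Part 2.* Choose $z'<z_1<z_2<z_c$, and condition on $x_1=x$ with $\tau\rho(x)\le z_1$. Whether its component has at least $\log^2n$ vertices is decided within distance $O(\ell\log^2n)$ of $x$.

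Project this part of $M$ onto the tangent space at $x$. The projection is injective, shortens distances, and changes volumes by a factor $1+o(1)$, uniformly in $x$. For any fixed $c>1$, outside an event of exponentially small probability, the other samples are contained in a Poisson process of intensity $cn\rho$. Taking $c$ close to one and using (P2), we get

$$
\mathbb P(|C_1|\ge\log^2n\mid x_1=x)\le\mathbb P(|C_{z_2}|\ge\log^2n)+e^{-c'n}=o(1/n).
$$

So with high probability, every component on which $Q$ does not average lies in $\{\tau\rho>z_1\}$. Adjacent samples in that set are joined by a short path in $\{\tau\rho>z'\}$, so $g$ takes the same value at both. On the remaining components, $Qg$ is constant. ∎

## SM3. Approximation by Smooth Competitors

*Proof of Proposition 4.3.*

*Step 1: the last scales.* Since $\sigma(z)/z^3\to0$, there are arbitrarily large $z_*$ such that

$$
\sigma(z)\le2(z/z_*)^3\sigma(z_*)\qquad\text{for all }z\ge z_* .
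$$

To find one, nearly maximize $\sigma(z)/z^3$ on a half-line. Define $\gamma$ by $\tau(1-\gamma)\min\rho=z_*$. By (3.2), we have $\int_{1-\gamma}^1\tau(s)^3ds\le C\gamma\,\tau(1-\gamma)^3$. Thus, along a sequence $\gamma\to0$,

$$
\int_{1-\gamma}^1a_{\tau(s)}(x)\,ds\le C\gamma\,a_{\tau(1-\gamma)}(x)\qquad\text{for all }x. \tag{SM6}
$$

In particular, $\int_0^1a_{\tau(s)}(x)\,ds$ is bounded on $M$.

Let

$$
e_\gamma=\int_{1-\gamma}^1\big(\mathcal E_{\tau(s)}(u(s))+\|\partial_sh\|^2\big)\,ds,
$$

which tends to zero with $\gamma$. Choose $s_0\in(1-\gamma,1)$ at which (3.3) holds and $\mathcal E_{\tau(s_0)}(u(s_0))\le e_\gamma/\gamma$. Then $g=u(s_0)$ belongs to $H^1(M)$. Monotonicity and (SM6) give

$$
\int_{1-\gamma}^1\mathcal E_{\tau(s)}(g)\,ds\le Ce_\gamma .
$$

By continuity in $L^2(\pi)$ and (3.3), $h(1)$ depends on $x$ alone. For small $\gamma$ we have $\pi(T<\tau(s_0)\mid x)\ge\frac12$ on $M$, so

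$$
\|g-h(1)\|^2\le2\|h(s_0)-h(1)\|^2\le2\gamma e_\gamma .
$$

Hence $\|h(s)-g\|^2\le6\gamma e_\gamma$ for $s\in[1-\gamma,1]$.

Replace $h$ by $(1-\chi)h+\chi g$, where $\chi$ vanishes up to $1-\gamma$ and increases linearly to $\chi(1)=1$. This preserves (3.3). The change has squared $H^1$ norm at most $Ce_\gamma$, and by convexity the energy grows by at most $Ce_\gamma$. If $e=0$, then $g$ is constant and the energy remains zero. We may therefore assume that $h(1)=g\in H^1(M)$. Extend $h$ and $u$ by $g$ for $s>1$.

*Step 2: shifting the scale.* For small $b>0$, put $h^b(s)=h(s+b)$ and $u^b(s)=u(s+b)$. Then $h^b\to h$ in $H^1$ as $b\to0$. Because $a_\tau$ and $\Omega_\tau$ increase with $\tau$,

$$
\int_0^1\mathcal E_{\tau(s)}(u^b(s))\,ds\le\int_0^1\mathcal E_{\tau(s)}(u(s))\,ds+\int_{1-b}^1\mathcal E_{\tau(s)}(g)\,ds .
$$

The last term tends to zero with $b$.

The set $\mathcal N=\{(s,x):\tau(s+b)\rho(x)>z_c\}$ is an open neighborhood of the compact set $\mathcal K$ in $[0,1]\times M$. We claim that $u^b$ is locally in $H^1$ on $\mathcal N$, jointly in $(s,x)$.

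Near $(s_1,x_1)\in\mathcal N$, choose $\hat\tau$ with $z_c/\rho(x_1)<\hat\tau<\tau(s_1+b)$. There, $u^b(s,x)$ is the conditional mean of $h^b(s,x,\cdot)$ over $\{T<\hat\tau\}$, an event whose conditional probability is bounded below. So $u^b$ and $\partial_su^b$ are locally square integrable. The same holds for $\nabla u^b$, because $a_{\tau(s+b)}$ is locally bounded below by (P3) and $g\in H^1(M)$. This proves the claim.

Take a smooth cutoff supported in $\mathcal N$ and equal to one near $\mathcal K\cup([1-b,1]\times M)$. Let $\bar u$ be its product with $u^b$. Then $\bar u\in H^1([0,1]\times M)$ has the same energy as $u^b$. It equals $g$ for $s\ge1-b$ and, for small $b$, vanishes near $s=0$.

Put $\bar v=h^b-\bar u$. Since $T\rho(x)\ge z_c$ almost surely, $T<\tau(s)$ implies $(s,x)\in\mathcal K$. Hence $\bar v=0$ on $\{T<\tau(s)\}$.

*Step 3: smoothing.* Convolve $\bar u$ in $s$. In $x$, convolve in finitely many charts, translating inward near $\partial M$, and combine the results by a partition of unity. This smoothing is local and preserves constants. The resulting functions $\tilde u$ converge to $\bar u$ in $H^1([0,1]\times M)$. For $s\ge1-b/2$, they are independent of $s$ and converge to $g$ in $H^1(M)$.

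The weight $a_{\tau(s)}$ is bounded for $s\le1-b/2$, and (SM6) controls the remaining scales. So the energies converge. If $e=0$, then $\nabla\bar u=0$ near $\mathcal K$, and locality preserves this on a smaller neighborhood.

Finally, extend $\bar v$ by zero for $s>1$ and replace it by $\bar v(s+b')$ for a small $b'>0$. This changes it arbitrarily little in $H^1$. Divide the $T$-axis into finitely many intervals $(T^{(l)},T^{(l+1)}]$, the last one unbounded, on each of which $S$ varies by less than $b'/2$.

On the $l$-th interval, the shifted function vanishes for $s>S(T^{(l)})-b'/2$. Its restriction to that interval is therefore a limit in $H^1([0,1];L^2(\pi))$ of finite sums of products $\zeta(s)q(x,T)$. Here $\zeta$ is smooth and vanishes for $s\ge S(T^{(l)})-b'/4$, and $q$ is continuous with compact support in $M\times(T^{(l)},\infty)$. Each such product has compact support in $\{T>\tau(s)\}$. Summing over $l$ gives $\tilde v$. ∎
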